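# Reductions From Classification To Simpler Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning reductions usually end at binary classification, which is taken to be the simplest domain. For finite domains and reductions that add no label noise, we show that there are simpler ones and determine the price of reducing to them. The *conflict number* of a domain is the least number of labels with no common correct prediction. An error limiting reduction from conflict number $a$ to conflict number $b$ exists exactly when $a\ge b$. In general, let $d=\lceil\log_a b\rceil$. Suppose each derived example is built from $t\ge d$ original ones, the reduction holds $m\ge t^2$ examples of its own, and the oracle has sufficiently small loss $\epsilon$. The best loss achievable with parallel calls is then $\Theta(\epsilon^{1/d}/t+(d-1)/m)$, with constants depending on the two domains. The main tool is a sharp extension of the one-inclusion bound to forbidden patterns that sometimes occur.

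## 1 Introduction

### 1.1 Motivation

Beygelzimer, Dani, Hayes, Langford and Zadrozny [3] reduce a range of supervised learning domains to classification. Their reductions are *error limiting*: oracle loss $\epsilon$ gives loss at most $g(\epsilon)$, where $g$ is continuous and $g(0)=0$. One reason they give for choosing classification is that it appears to be the simplest domain.

If a simpler oracle would do, all of these reductions could be improved at once. Their paper contains natural candidates. One is manyright classification in which most labels are right. Its extreme case is the *one-wrong* domain, where the task is only to avoid a single wrong label.

For finite domains and reductions that add no label noise, we show the following.

1. Classification is not the simplest domain. Under error limiting reductions, the nontrivial domains form one infinite descending chain of equivalence classes, with classification at the *top*.
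2. Any nontrivial domain can still stand in for any other, if we accept an additive loss of order $1/m$ and a root of $\epsilon$. Both losses are necessary for parallel reductions of fixed arity, and we find the right root for every pair of domains.
3. For one-wrong domains we can also find the leading constant. When examples are combined $d$ at a time, an oracle with $2^d$ labels and loss $\epsilon\le2^{-d}$ is worth exactly as much as a binary oracle with error $\epsilon^{1/d}$ used on single examples. This holds for every fixed number of adaptive rounds, up to an additive $O(1/m)$.

For instance, an oracle that avoids one wrong label out of eight with loss $0.001$ yields a binary classifier with error at most $0.1+2/(m+1)$. No parallel noise-free reduction on triples can guarantee less than $0.1$. On pairs, even a perfect oracle is useless.

### 1.2 Method

Which reductions should count? Some restriction is needed, because a reduction that feeds its oracle pure noise is error limiting vacuously. Creating noisy problems is named in [3] as a misuse of the framework. We therefore require that noise-free problems be sent to noise-free problems. This requirement matters, and Section 5.4 determines how the results change as it is relaxed.

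How can such a weak oracle be used? We ask it about several examples at once. On $d$ binary examples, it names one of the $2^d$ label patterns and claims that this pattern is not the true one. If the claim were always right, the target would lie in a class of VC dimension $d-1$, and the one-inclusion algorithm [12] would have error at most $(d-1)/(m+1)$. We prove that when the claim fails with probability $\epsilon$, the bound becomes
$$\epsilon^{1/d}+\frac{d-1}{m+1}.$$
The learner does not need to know $\epsilon$.

The lower bounds come from a packing argument. However a reduction encodes a tuple, the oracle can answer correctly while being ignorant of $d-1$ of its labels.

### 1.3 Prior Work

Later work on learning reductions, such as error-correcting tournaments [4], improved the reductions *to* classification. Bressan et al. [7] study which weak multiclass guarantees can be boosted by reweighting, and find intermediate levels tied to list learning. Our constructions pass between such levels by combining examples. Learning from complementary labels [15] uses *random* wrong labels, and corresponds to the noisiest case of Section 5.4.

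Eliminating one answer for a tuple is an old idea. Jockusch [16] showed that avoiding one value out of $k$ gives a hierarchy in computability theory which is strict for uniform reductions and collapses for nonuniform ones. Our qualitative picture parallels his. See [1, 2] for related questions in complexity theory.

In learning, Boneh and Lipton [5] and Prairie and Tan [18] combine examples by XOR for a *binary* oracle. A gain of $1/t$ from $t$-tuples is familiar from direct product theorems [14]. For binary labels and $m\to\infty$, the upper bound $\epsilon^{1/d}$ can also be obtained from Holenstein's hard-core lemma [13] by O'Donnell's method [17]. What we add is the optimal dependence on $m$, the treatment of all pairs of finite domains, and lower bounds for arbitrary encodings.

The case $\epsilon=0$ of Theorem 3.1 is the bound of Haussler, Littlestone and Warmuth [12] for two symbols. Bousquet et al. [6] apply it to pattern avoidance functions that almost surely do not err. Our proof builds on Haussler's shifting argument [11] and its list version by Charikar and Pabbaraju [8]. The new step is to shift a whole chain of sets while counting violated patterns. The potential in Section 4.3 and the use of noisy copies of the target in Section 5.3 follow Freund [9].

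### 1.4 Layout

1. Section 2 defines the model and states the main theorems.
2. Section 3 proves the robust one-inclusion bound.
3. Section 4 gives the reductions.
4. Section 5 proves the lower bounds.

## 2 Basic Definitions

### 2.1 Domains

**Definition 2.1** *(Finite Domain)* A finite domain is a triple $(K,Y,l)$ of a finite label set $K$, a finite prediction set $Y$, and a loss $l:K\times Y\to[0,1]$ with $\min_y l(k,y)=0$ for every $k$.

A *problem* is a distribution $D$ on $X\times K$, where the feature space $X$ is countable. It is *noise-free* if $k=f(x)$ for some function $f$. The loss of a hypothesis $h$, which may be randomized, is $\mathbb E\,l(k,h(x))$.

**Definition 2.2** *(Conflict Number)* A set $A\subseteq K$ is a conflict if no $y$ has zero loss on all of $A$. A domain is nontrivial if it has a conflict. Its conflict number is then the least size of a conflict, which is at least 2.

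*Example 1.* Binary and multiclass classification have conflict number 2. Predicting a list of $L<|K|$ labels that contains the true one has conflict number $L+1$.

*Example 2.* Manyright classification with exactly $n$ right labels out of $\ell>n$ has conflict number $\lceil \ell/(\ell-n)\rceil$, since the sets of wrong labels in a conflict must cover all $\ell$ labels.

*Example 3.* The one-wrong domain $W_\ell$ has $K=Y=\{0,\dots,\ell-1\}$ and $l(k,y)=I(k=y)$. Its conflict number is $\ell$. The domain $W_2$ is binary classification with the predictions renamed.

### 2.2 Reductions

Fix a source domain $(K,Y,l)$ and a target domain $(K',Y',l')$.

**Definition 2.3** *(Call)* A call of arity $t$ is a randomized map that takes $t$ source examples and either discards them or outputs one example in $X'\times K'$, where $X'$ is any countable set. Its induced problem is the law of the output on $t$ independent examples from $D$, conditioned on not discarding. The call is noise-free if every noise-free $D$ induces a noise-free problem.

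A call that always discards counts as having loss zero.

**Definition 2.4** *(Reduction)* An $R$-round reduction holds $m$ independent examples from $D$. In each round it chooses a batch of calls, using its examples, its coins and earlier answers, and receives a hypothesis for each call. It then outputs a hypothesis. The total number of calls is bounded by an arbitrary constant. An $\epsilon$-oracle is any procedure that knows $D$, sees the calls, and always returns hypotheses with loss at most $\epsilon$ on the induced problems.

Parallel reductions are the case $R=1$. The examples on which an actual oracle would be trained are drawn separately and are not counted in $m$.

The one-against-all, tree and output code reductions of [3] are noise-free and have arity one. The general definition in [3] allows any transformation of the whole sample. This is covered by $t=m$: the call outputs a random member of the transformed sample.

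Let $G_R(\epsilon,t,m)$ be the infimum, over $R$-round reductions with noise-free calls of arity $t$, of the worst expected loss over noise-free problems on $X=\mathbb N$ and $\epsilon$-oracles.

### 2.3 The Price of a Simpler Oracle

Let the source and target be nontrivial, with conflict numbers $a$ and $b$. Put $d=\lceil\log_a b\rceil$, so that
$$a^{d-1}<b\le a^d .$$

**Theorem 2.5** *(All pairs of domains)* There are constants $c,C,\epsilon_0>0$, depending only on the two domains, such that:

1. If $t<d$, then $G_R(0,t,m)\ge c$ for all $R$ and $m$.
2. $G_R(0,t,m)\ge c(d-1)/(m+d)$ for all $R$, $t$ and $m$.
3. If $t\ge d$, $m\ge t^2$ and $\epsilon\le\epsilon_0$, then
$$c\left(\frac{\epsilon^{1/d}}{t}+\frac{d-1}{m}\right)\le G_1(\epsilon,t,m)\le C\left(\frac{\epsilon^{1/d}}{t}+\frac{d-1}{m}\right).$$

**Corollary 2.6** *(No simplest domain)* A noise-free error limiting reduction exists if and only if $a\ge b$.

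*Proof.* If $a<b$, then $d\ge2$ and part 2 contradicts $g(0)=0$. If $a\ge b$, then $d=1$ and Theorem 4.2 gives a linear $g$. ∎

Thus $W_2,W_3,W_4,\dots$ are strictly decreasing in difficulty, and each nontrivial finite domain is equivalent to exactly one of them. Manyright classification is equivalent to binary classification exactly when $n\le\ell/2$.

Let $M_R(\delta)$ be the error of a majority of $R$ independent votes, each wrong with probability $\delta$, with ties broken at random. In particular $M_1(\delta)=\delta$.

**Theorem 2.7** *(Exact leading term)* Let the source be $W_a$ and the target $W_{a^d}$, and let $\epsilon\le a^{-d}$. If $R=1$ or $a=2$, then for every $m$,
$$M_R(\epsilon^{1/d})\le G_R(\epsilon,d,m)\le M_R(\epsilon^{1/d})+\frac{R^2(d-1)}{m+1}.$$

## 3 Learning From Lists That Are Sometimes Wrong

Let $\Sigma=\{0,\dots,a-1\}$ and $t\ge d$. Suppose $\Lambda$ assigns to each tuple $(x_1,\dots,x_t)$ a list of fewer than $a^d$ patterns in $\Sigma^t$. Its *miss rate* on a problem $D$ is the probability that the labels of $t$ independent examples form a pattern outside their list. Put $\theta=(2a)^{-d}$ and $C_0=4ad+4/\theta^2$.

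**Theorem 3.1** *(Robust one-inclusion bound)* For each such $\Lambda$ there is a learner with the following property. On every problem, noisy or not, on which the miss rate is at most $\epsilon$, its expected $W_a$ loss after $m$ examples is at most

- (a) $\displaystyle \epsilon^{1/d}+\frac{d-1}{m+1}$, if $t=d$;
- (b) $\displaystyle \frac{C_0\,\epsilon^{1/d}}{t}+\frac{d-1}{m+1}$, if $m\ge t^2$ and $\epsilon\le\theta/2$.

### 3.1 Shifting

A *line* of $\Sigma^n$ in direction $i$ is a set of $a$ words that agree outside position $i$. For $U\subseteq\Sigma^n$, let $F(U)$ be the number of lines contained in $U$.

To *shift* $U$ in direction $i$, replace its members on each line in that direction by the same number of lowest words of the line. Let $U^*$ be the result of shifting in directions $1,\dots,n$ in turn. Write $\tau(w)=\{i:w_i=a-1\}$. We say that $U$ *shatters* a set $T$ of positions if all $a^{|T|}$ patterns on $T$ occur in $U$.

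**Lemma 3.2** *(Shifting)*

1. $|U^*|=|U|$, and $U\subseteq V$ implies $U^*\subseteq V^*$.
2. $F(U)\le\sum_{w\in U^*}|\tau(w)|$.
3. If $T$ is a set of positions and $L\subseteq\Sigma^T$ has fewer than $a^j$ members, then
$$\#\{w\in U^*:|\tau(w)\cap T|\ge j\}\le\#\{u\in U:u_T\notin L\}.$$
4. $U$ shatters $\tau(w)$ for every $w\in U^*$.

*Proof.* Part 1 holds line by line.

For part 2, consider a shift in direction $i$, and a plane in which only positions $i$ and $i'$ vary. Suppose the set was closed under lowering position $i'$. Then its counts on the $i$-lines of this plane are nonincreasing in position $i'$, so it remains closed after the shift. Hence $U^*$ is closed under lowering any position.

The shift preserves the number of contained $i$-lines. The number of contained $i'$-lines in the plane is at most the least count on an $i$-line, and equals it after the shift. So $F(U)\le F(U^*)$. A line lies in $U^*$ exactly when its top word does, which gives $F(U^*)=\sum_{w\in U^*}|\tau(w)|$.

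For part 3, let $V=\{u:u_T\in L\}$. Shifts outside $T$ leave such a set unchanged, and shifts inside $T$ act on $L$. So $V^*=\{u:u_T\in L^*\}$ for some $L^*$ with $|L^*|=|L|$. If some $w\in V^*$ had $|\tau(w)\cap T|\ge j$, lowering those positions would give $a^j$ members of $L^*$. The left side is therefore at most $|U^*\setminus V^*|$. By part 1, $(U\cap V)^*\subseteq U^*\cap V^*$, so $|U^*\setminus V^*|\le|U\setminus V|$.

If part 4 failed, part 3 with $T=\tau(w)$, $j=|T|$ and $L=\{u_T:u\in U\}$ would give $1\le0$. ∎

### 3.2 Proof of Theorem 3.1

Let $n=m+1$. We may assume $n\ge t$, since otherwise (a) is trivial and (b) does not apply. When $t=d$, bound (a) implies (b).

Fix $x_1,\dots,x_n$. Let $T$ be a uniformly random ordered tuple of $t$ distinct positions, and for $u\in\Sigma^n$ put
$$\nu(u)=\Pr_T[u_T\notin\Lambda(x_T)].$$
Give each word a capacity
$$\mathrm{cap}(u)=\begin{cases}d-1+n\,\nu(u)^{1/d}&\text{in case (a)},\\[2pt] d-1+4ad\,\dfrac nt\,\nu(u)^{1/d}+n\,I(\nu(u)\ge\theta)&\text{in case (b)}.\end{cases}$$
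We first prove that
$$F(U)\le\sum_{u\in U}\mathrm{cap}(u)\qquad\text{for every }U\subseteq\Sigma^n.\tag{1}$$

List $U$ as $u^1,u^2,\dots$ so that $\nu_j=\nu(u^j)$ is nondecreasing. Let $U_j$ consist of the first $j$ words. By Lemma 3.2(1), $U_j^*$ is $U_{j-1}^*$ together with one new word $w^j$. Put $r_j=|\tau(w^j)|$, so that $F(U)\le\sum_j r_j$. Let $p_j$ be the probability that $T$ contains at least $d$ positions of $\tau(w^j)$.

*Case (a).* Apply Lemma 3.2(3) to $U_i$ and the list $\Lambda(x_T)$, and average over $T$. This gives
$$\sum_{j\le i}p_j\le\sum_{j\le i}\nu_j\qquad\text{for every }i.$$
Let $\psi(z)=(z+\zeta)^{1/d}$ with $\zeta>0$. By concavity,
$$\sum_j\big(\psi(p_j)-\psi(\nu_j)\big)\le\sum_j\psi'(\nu_j)(p_j-\nu_j).$$
The numbers $\psi'(\nu_j)$ are positive and nonincreasing, so summation by parts shows that the right side is at most zero. Letting $\zeta\to0$ gives $\sum_j p_j^{1/d}\le\sum_j\nu_j^{1/d}$. Also
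$$p_j=\binom{r_j}{d}\Big/\binom nd\ge\left(\frac{(r_j-d+1)_+}{n}\right)^d,$$
so $r_j\le d-1+np_j^{1/d}$. Summing over $j$ proves (1).

*Case (b).* We show that $r_j\le\mathrm{cap}(u^j)$. This is clear if $\nu_j\ge\theta$ or $r_j<d$, so assume neither.

By Lemma 3.2(4), there is a random word $u\in U_j$ whose pattern on $\tau(w^j)$ is uniform. If $T$ contains $d$ of these positions, each value of $u_T$ has probability at most $a^{-d}$. The list then misses $u_T$ with probability at least $a^{-d}$. Every word of $U_j$ has $\nu\le\nu_j$, so
$$\nu_j\ge a^{-d}p_j.$$

Now draw the entries of $T$ one at a time. Until $d$ of them have fallen in $\tau(w^j)$, each does so with conditional probability at least $z=(r_j-d+1)/n$. So $p_j$ is at least the probability of $d$ or more successes in $t$ independent trials of probability $z$. Asking for a success in each of $d$ blocks of $B=\lfloor t/d\rfloor$ trials gives
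$$p_j\ge\big(1-(1-z)^B\big)^d\ge\big(\tfrac12\min\{1,Bz\}\big)^d .$$
Thus $\min\{1,Bz\}\le2a\nu_j^{1/d}<1$. Since $B\ge t/(2d)$, we get $z\le4ad\,\nu_j^{1/d}/t$, as required.

*The learner.* By (1), any collection of lines has size at most the total capacity of its union. By the max-flow min-cut theorem, we can therefore put a probability distribution on each line so that the total mass on each word $u$ is at most $\mathrm{cap}(u)$. Fix such a choice for each sequence $x_1,\dots,x_n$.

The learner inserts the test point among its examples at a uniformly random position $i$. It knows all the points, and it knows the line in direction $i$ through the true label word $u$. It draws a word from that line's distribution and outputs its $i$th symbol. It incurs a loss exactly when it draws $u$.

The sequence of examples is independent of $i$, so the expected loss is at most $\mathbb E\,\mathrm{cap}(u)/n$. We have $\mathbb E\,\nu(u)\le\epsilon$, and so $\mathbb E\,\nu(u)^{1/d}\le\epsilon^{1/d}$. This proves (a).

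For (b), write $\nu(u)$ as an average, over orderings of the sample, of the mean of $\lfloor n/t\rfloor\ge t$ independent miss indicators. Its variance is then at most $\epsilon/t$. Chebyshev's inequality gives $\Pr[\nu(u)\ge\theta]\le4\epsilon/(t\theta^2)$, and (b) follows because $\epsilon\le\epsilon^{1/d}$. ∎

## 4 Reductions to an Arbitrary Domain

The bounds in this section hold for all source problems, including noisy ones.

### 4.1 The Hashed Tuple Reduction

We first turn the ability to exclude one value into a short list. Write $[j]=\{0,\dots,j-1\}$ and $\eta_j=j!/j^{j+1}$.

**Lemma 4.1** *(Lists from exclusions)* Let $Z$ be finite, let $\varphi:Z\to[j]$ be a uniformly random function, and let $e(\varphi)\in[j]$ be any randomized guess. Then at most $j-1$ elements $z$ satisfy $\Pr[e(\varphi)=\varphi(z)]<\eta_j$.

*Proof.* Any $j$ distinct elements receive all $j$ values with probability $j\eta_j$. In that event the guess matches one of them, so their probabilities sum to at least $j\eta_j$. ∎

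Call these elements the *survivors* of the guess.

Fix a conflict $k'_0,\dots,k'_{b-1}$ in the target. For $y'\in Y'$, let $\iota(y')$ be an index $i$ maximizing $l'(k'_i,y')$. Let $\lambda>0$ be the least of these maxima.

The reduction makes one call. For each tuple, it draws a uniformly random function $\varphi:K^t\to[b]$ and uses the mapping
$$(x_1,k_1),\dots,(x_t,k_t)\ \to\ \big((x_1,\dots,x_t,\varphi),\ k'_{\varphi(k_1,\dots,k_t)}\big).$$
This call is noise-free. Given the oracle's hypothesis $h$, we predict as follows.

Predict$(h,x)$

1. For each tuple, let $\Lambda(x_1,\dots,x_t)\subseteq K^t$ be the survivors of the guess $\varphi\mapsto\iota(h(x_1,\dots,x_t,\varphi))$.
2. For each $\pi:K\to\Sigma$, apply $\pi$ to all labels in these lists and in the $m$ examples. Run the learner of Theorem 3.1 to obtain $e_\pi(x)$.
3. Output a prediction with zero loss on all survivors in $K$ of the guess $\pi\mapsto e_\pi(x)$.

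Step 2 applies because the lists have size at most $b-1<a^d$. Step 3 is possible because there are fewer than $a$ survivors. For small $\epsilon$ and $m\ge t^2$, the characteristics are:

| Loss | Arity | Call | Indep. Preserve |
|---|---|---|---|
| $O(\epsilon^{1/d}/t+(d-1)/m)$ | $t$ | 1 | Yes, using disjoint tuples |

**Theorem 4.2** *(Hashed tuple error efficiency)* Let the oracle have loss at most $\epsilon$, and put $\epsilon'=\epsilon/(\lambda\eta_b)$. If $t=d$, the expected loss of the reduction is at most
$$\frac1{\eta_a}\left(\epsilon'^{\,1/d}+\frac{d-1}{m+1}\right).$$
If $t\ge d$, $m\ge t^2$ and $\epsilon'\le\theta/2$, the same holds with $C_0\epsilon'^{\,1/d}/t$ in place of $\epsilon'^{\,1/d}$.

*Proof.* Whenever the guess in step 1 equals the hash of the true pattern, the oracle loses at least $\lambda$. So this has probability at most $\epsilon/\lambda$. By Markov's inequality, the true pattern fails to survive with probability at most $\epsilon'$.

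Applying $\pi$ does not increase the miss rate, and $h$ is independent of the $m$ examples. Theorem 3.1 therefore bounds $\Pr[e_\pi(x)=\pi(k)]$ for every $\pi$. By Markov's inequality again, the probability that $k$ fails to survive in step 3 is at most that bound divided by $\eta_a$. If $k$ survives, the loss is zero. ∎

This proves the upper bound in Theorem 2.5.

### 4.2 The Plain Tuple Reduction

From $W_a$ to $W_{a^d}$, no hashing is needed. Identify the target labels with $\Sigma^d$ and use the mapping
$$(x_1,k_1),\dots,(x_d,k_d)\ \to\ \big((x_1,\dots,x_d),(k_1,\dots,k_d)\big).$$
Let $\Lambda$ list every pattern except the one the oracle names, and predict with the learner of Theorem 3.1.

| Loss | Arity | Call | Indep. Preserve |
|---|---|---|---|
| $\epsilon^{1/d}+(d-1)/(m+1)$ | $d$ | 1 | Yes, using disjoint tuples |

**Theorem 4.3** *(Plain tuple error efficiency)* If the oracle has loss at most $\epsilon$, the expected loss is at most $\epsilon^{1/d}+(d-1)/(m+1)$.

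*Proof.* For a deterministic hypothesis, the miss rate equals the oracle's loss, and Theorem 3.1(a) applies. For a randomized one, first fix its coins at every tuple. Then average over these coins, using the concavity of $z^{1/d}$. ∎

This also says something about ordinary concept learning. Suppose the target lies in a known binary class, possibly of infinite VC dimension, which shatters $d$ random points with probability $\sigma$. Name a missing pattern when there is one, and a random pattern otherwise. This has loss $\sigma2^{-d}$, so the class can be learned with expected error at most $\frac12\sigma^{1/d}+(d-1)/(m+1)$.

### 4.3 Boosting

Let $a=2$ and $\delta=\epsilon^{1/d}\le\frac12$. Let $V_R(i)$ be $0$, $\frac12$ or $1$ according as $i$ is below, equal to or above $R/2$. Define
$$V_{j-1}(i)=\delta V_j(i+1)+(1-\delta)V_j(i).$$
Then $V_0(0)=M_R(\delta)$, and each $V_j$ is nondecreasing with values in $[0,1]$.

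Split the examples into $R$ parts of size $m_0=\lfloor m/R\rfloor$. In round $j$, keep an example with probability $V_j(i+1)-V_j(i)$, where $i$ counts the errors of $h_1,\dots,h_{j-1}$ on it. Make the plain tuple call, discarding a tuple unless all its members are kept. Obtain $h_j$ from the answer and the kept examples of the $j$th part. Finally, predict by majority vote.

**Theorem 4.4** *(Boosted error efficiency)* Against an $\epsilon$-oracle, the expected error is at most $M_R(\delta)+R^2(d-1)/(m+1)$.

*Proof.* Let $\Phi_j$ be the expectation of $V_j(i)$, where $i$ counts the errors of $h_1,\dots,h_j$ on a fresh example. Condition on the earlier rounds, and let $\rho$ be the probability of keeping an example in round $j$. The recurrence gives
$$\Phi_j-\Phi_{j-1}=\rho\,(\mathrm{err}_j-\delta),$$
where $\mathrm{err}_j$ is the error of $h_j$ on a kept example. If $\rho=0$, the difference is zero.

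Otherwise, the number $J$ of kept examples in the $j$th part is binomial, so $\mathbb E[1/(J+1)]\le1/((m_0+1)\rho)$. By Theorem 4.3,
$$\mathbb E[\Phi_j-\Phi_{j-1}]\le\frac{d-1}{m_0+1}\le\frac{R(d-1)}{m+1}.$$
Sum over $j$, and note that $\Phi_R$ is the error of the vote. ∎

Theorems 4.3 and 4.4 give the upper bounds in Theorem 2.7.

## 5 Lower Bounds

Fix a source conflict $A$ of size $a$, and put
$$v=\min_y\frac1a\sum_{k\in A}l(k,y)>0.$$
Our problems are supported on a finite set $X_0$, with a target $f:X_0\to A$.

The *cell* of a labeled tuple is the set of targets consistent with it. We consider only tuples with nonempty cells. The following fact is our only use of noise-freeness.

> (∗) If two tuples can produce the same $x'$ with different labels under a noise-free call, their cells are disjoint.

Indeed, a target in both cells, with the uniform distribution on $X_0$, would induce a noisy problem.

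For a call and a set $H\subseteq X_0$, let $q(H)$ be the probability that a tuple contains at least $d$ distinct points of $H$, given that it is not discarded.

### 5.1 Perfect Oracles

**Lemma 5.1** *(Answering blindly)* For every noise-free call and every $H$, there is a hypothesis with loss at most $q(H)$ that is determined by the call, $H$, and the values of $f$ outside $H$.

*Proof.* Say that a tuple is *light* if it agrees with $f$ outside $H$ and contains at most $d-1$ distinct points of $H$. Fix $x'$. For each label that some light tuple can produce together with $x'$, choose one such tuple.

The cell of each chosen tuple contains at least a fraction $a^{-(d-1)}$ of the targets that agree with $f$ outside $H$. These cells are disjoint by (∗). So there are at most $a^{d-1}<b$ such labels, and some prediction has zero loss on all of them. Use that prediction at $x'$. Loss is incurred only on tuples that are not light. ∎

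**Theorem 5.2** *(Limits of a perfect oracle)* For all $R$, $t$ and $m$,
$$G_R(0,t,m)\ge\frac{v(d-1)}{e\,(m+d)}.$$
If $t<d$, then $G_R(0,t,m)\ge v$.

*Proof.* Let $H$ consist of $d-1$ points of mass $1/(m+d)$ each, and put the remaining mass on one more point. Choose $f$ uniformly. Every call has $q(H)=0$, so Lemma 5.1 gives a perfect oracle whose answers reveal nothing about $f$ on $H$.

Each point of $H$ is absent from the reduction's examples with probability $(1-1/(m+d))^m\ge1/e$. In that case the expected loss at the point is at least $v$. This proves the first bound.

If $t<d$, use the uniform distribution on $N$ points and let $H$ be all of them. Again $q(H)=0$, and the expected loss is at least $v(1-m/N)$. Let $N\to\infty$. ∎

This proves parts 1 and 2 of Theorem 2.5.

### 5.2 Oracles With Small Loss

From now on, $x$ is uniform on a set $X_0$ of $N$ points, and $f$ is uniformly random. The oracle will hide a random set of points. A call that discards most tuples may happen to concentrate on that set, but the oracle must have small loss on *every* call. The next lemma deals with this.

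We use Harris's inequality [10]: for a random set whose elements are included independently, events closed under taking subsets have joint probability at least the product of their probabilities.

**Lemma 5.3** *(Conditioning)* Let $\binom td\alpha^d<\epsilon$. Consider an answering rule which, in round $j$, draws a fresh set $H_j$ containing each point independently with probability $\alpha$, and has loss at most $q(H_j)$ on each call. Suppose a reduction run against this rule has loss at least $\beta$ with probability tending to 1 as $N\to\infty$. Then its worst expected loss against $\epsilon$-oracles is at least $\beta$.

*Proof.* Fix $f$ and the history up to the choice of calls in round $j$. Each call has $\mathbb E\,q(H_j)\le\binom td\alpha^d$. By Markov's inequality, the event $q(H_j)\le\epsilon$ has probability at least
$$\kappa=1-\binom td\alpha^d/\epsilon>0.$$
These events are closed under taking subsets. For a batch of $Q_j$ calls, they therefore all hold with probability at least $\kappa^{Q_j}$.

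Modify the rule to draw $H_j$ conditioned on all these events. The result is an $\epsilon$-oracle. If $Q$ bounds the total number of calls, the modification multiplies the probability of any event by at most $\kappa^{-Q}$, which does not depend on $N$. So the loss is still at least $\beta$ with probability tending to 1. Averaging over $f$ completes the proof. ∎

**Theorem 5.4** *(The root is necessary)* For $0<\epsilon\le1$ and all $R$, $t$ and $m$,
$$G_R(\epsilon,t,m)\ge v\,\big(\epsilon^{1/d}/t\big)^R.$$

*Proof.* Take $\alpha<\epsilon^{1/d}/t$, and answer round $j$ by Lemma 5.1 with $H=H_j$. Let $H_\cap=\bigcap_jH_j$. Then $|H_\cap|/N\to\alpha^R$ in probability.

Condition on the sets $H_j$, on $f$ outside $H_\cap$, and on the reduction's examples and coins. These determine its output. The labels of the unsampled points of $H_\cap$ remain independent and uniform, and each contributes expected loss at least $v/N$. By Chebyshev's inequality, the loss exceeds any fixed $\beta<v\alpha^R$ with probability tending to 1. Apply Lemma 5.3 and let $\alpha$ increase to $\epsilon^{1/d}/t$. ∎

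Averaging the bounds of Theorems 5.2 and 5.4 at $R=1$, and using $m\ge t^2\ge d$, completes the proof of Theorem 2.5.

### 5.3 The Exact Constant

*Proof of the lower bound in Theorem 2.7.* Here $t=d$ and $A=\Sigma$. We may assume $\epsilon>0$. Take $\alpha<\epsilon^{1/d}\le1/a$.

In round $j$, draw $H_j$ as above and form a decoy target $f_j$. On $H_j$ it equals $f$. At every other point it takes an independent, uniformly random value different from that of $f$.

Fix a call and a feature $x'$. If some label is never produced with $x'$ by any tuple, the oracle names that label and has no loss.

Otherwise, choose one tuple for each of the $a^d$ labels. Their cells are disjoint, and each holds at least a fraction $a^{-d}$ of all targets. So they partition the targets, and each holds exactly that fraction. By (∗), any other tuple producing $x'$ has its cell inside the chosen cell for its label. Comparing sizes, the two cells are equal, and the tuple has $d$ distinct points.

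The oracle names the label whose cell contains $f_j$. It incurs a loss only if $f_j$ is consistent with the true tuple, which means that all $d$ points lie in $H_j$. Its loss is therefore at most $q(H_j)$.

These answers depend only on the calls and the decoys. Given the decoys and the reduction's examples and coins, the labels of unsampled points are independent. There are two cases.

- If $R=1$, every label has conditional probability at least $\min\{\alpha,(1-\alpha)/(a-1)\}=\alpha$. Every prediction then has conditional expected loss at least $\alpha$.
- If $a=2$, the complements of the decoys are $R$ independent copies of $f$ with noise rate $\alpha<\frac12$. Majority vote is the best predictor. Its conditional errors at the different points are independent, with mean $M_R(\alpha)$.

In both cases, Chebyshev's inequality shows that the loss exceeds any fixed $\beta<M_R(\alpha)$ with probability tending to 1. Apply Lemma 5.3 and let $\alpha$ increase to $\epsilon^{1/d}$. ∎

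### 5.4 Allowing Noise

Say that a call has *spread* $s$ if, on every noise-free problem, each $x'$ occurs with at most $s$ labels. Noise-free calls have spread 1. For $s<b$, the induced problem still has a hypothesis with zero loss.

**Theorem 5.5** *(Noise tradeoff)* For calls of spread $s<b$, Theorem 2.5 holds with $b$ replaced by $\lceil b/s\rceil$. An error limiting reduction exists exactly when $s\ge b/a$.

*Proof.* With the new value of $d$ we have $sa^{d-1}<b$. In Lemma 5.1, each target now lies in at most $s$ of the chosen cells, so there are at most $sa^{d-1}<b$ labels. The proofs of Theorems 5.2 and 5.4 are then unchanged.

For the upper bound, split the target conflict into $\lceil b/s\rceil$ nonempty groups of size at most $s$. Hash each pattern to a group and output a uniformly random member of that group. Every prediction has average loss at least $\lambda/s$ on some group, so Theorem 4.2 holds with $\lambda/s$ in place of $\lambda$. The last claim follows as in Corollary 2.6. ∎

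## 6 Conclusion

Among finite domains and noise-free reductions, the classification oracle of [3] cannot be replaced by a strictly simpler one while keeping error limitation. With an additive loss of order $1/m$, any nontrivial domain will serve. For parallel reductions of fixed arity, the two conflict numbers determine the best exponent of $\epsilon$.

Three questions remain. First, our predictor takes time exponential in $m$, and we do not know whether the bound of Theorem 3.1(a) can be met efficiently. Second, for $R>1$ we have matching bounds only in the setting of Theorem 2.7. Third, the constants in Theorem 2.5 come from random hashing and are probably far from optimal.
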